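# Directed Multicuts and Half-Integral Multiflows

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that every digraph with source-sink pairs contains either $r$ paths, each joining a source to its own sink, with no vertex on more than two of them, or a vertex multicut of size $O(r^{162})$. Hence, for integer capacities, the minimum directed multicut is bounded by a polynomial in the maximum *half-integral* multiflow alone. The bounds of Cheriyan, Karloff and Rabani [5] and of Gupta [10] compare it only with the fractional multiflow. Our proof is existential. A variant finds the paths in randomized polynomial time when the fractional multiflow is at least a large constant times $r^{80}\log^{20}n$.

## 1 Introduction

Let $G=(V,A)$ be a digraph on $n$ vertices with source-sink pairs $\{(s_i,t_i)\}_{i=1}^k$. A *demand path* (or *demand walk*) is a directed path (or walk) from some $s_i$ to the corresponding $t_i$. A *vertex multicut* is a set of vertices, possibly including terminals, that meets every demand path. A *multiflow* gives nonnegative weights to the demand paths subject to the capacities. Unless stated otherwise, every vertex has capacity one. We write $F$ for the maximum value of a multiflow. A list of paths has *congestion two* if no vertex lies on more than two of them.

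For one pair, Menger's theorem says that the absence of a small cut is always witnessed by many disjoint paths. For many pairs this fails completely, as a standard example shows [9]. Direct the $k\times k$ grid rightwards and upwards, and let $s_i=(1,i)$ and $t_i=(i,k)$. Any two demand paths meet. However, the $k$ demand paths that turn once, at $(i,i)$, have congestion two, so every vertex multicut has size at least $k/2$.

A fractional witness does exist. For arc capacities at least one, Cheriyan et al. [5] found multicuts of capacity $O(F^3)$, and Gupta [10] improved this to $O(F^2)$. Bodwin and Samborska [1] recently obtained $F^{3/2}n^{o(1)}$. Turning the flow into paths is another matter. Randomized rounding [15] with deletions gives $\Omega(F^{3/2}/\sqrt n)$ paths with congestion two, which says nothing when $F<n^{1/3}$. Some loss polynomial in $n$ is unavoidable [6], in contrast with undirected graphs [7].

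Packing theorems independent of $n$ are known for special demands, such as those describing all directed cycles [16, 13] or the directed cycles through a given vertex set [12]. Large directed treewidth is now known to force polynomially large routing structures [2, 3]. These structures do not settle the case of general demands, since a large multicut need not imply large directed treewidth: the grid above is acyclic.

We prove a polynomial bound for all digraphs and all demands. We know of no earlier bound in terms of $r$ alone, polynomial or not, even for acyclic digraphs.

THEOREM 1.1. *There is a constant $c$ such that, for every integer $r\ge1$, every instance with $F\ge c\,r^{81}$ has $r$ demand paths with congestion two. Consequently, every instance has either $r$ demand paths with congestion two or a vertex multicut of size $O(r^{162})$.*

THEOREM 1.2. *Consider a directed network with positive integer arc capacities, no vertex capacities, and $s_i\ne t_i$ for all $i$. Let $F_{1/2}$ be the maximum value of a multiflow whose path weights are multiples of $\frac12$. Then some set of arcs of capacity $O(F_{1/2}^{162})$ meets every demand path.*

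THEOREM 1.3. *There is a constant $c'$ such that, if $n\ge2$ and $F\ge c'r^{80}\log^{20}n$, then $r$ demand paths with congestion two can be found in randomized polynomial time.*

The grid shows that congestion two is best possible. We have not tried to optimize the exponents. Section 2 proves the first two theorems, and Section 3 gives the algorithm.

## 2 Relating Cuts and Half-Integral Flows

We use Gupta's theorem [10] twice. It states that a network with all arc capacities at least one and maximum multiflow $F$ has a multicut of capacity $O(F^2)$. Split each vertex into an arc and give all arcs capacity one. It follows that every instance has a vertex multicut of size $O(F^2)$.

The plan is to choose a random demand path that is a shortest path in a suitable metric. If three independent samples rarely share a vertex, then $r$ samples have congestion two. Otherwise the intersections yield a long, well-connected corridor in which we can route. The corridor needs the intersections to be spread out in the metric. We arrange this by a fixed point, in which the metric is built from the intersections themselves.

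Throughout this section, until the final proofs, $F\ge c\,r^{81}$ with $c$ large. We write $P[u,v]$ for the subpath of $P$ from $u$ to $v$. A function on vertices is extended to sets and walks by summation.

**Tracks:** We first pass to a union of few paths, so that $n$ plays no further role.

LEMMA 2.1. *There are positive vertex weights $w$ and a list of $M=O(F^3)$ demand paths such that each is a $w$-shortest path between its ends, and every vertex lies on at most $8M/F$ of them.*

*Proof.* Take a multiflow $f$ maximizing $\sum_P f(P)(1-|P|/2n)$, where $|P|$ counts vertices. Its value is at least $F/2$. Add $1/2n$ to each variable of an optimal dual solution. This gives $w>0$ with $w(P)\ge1$ for all demand paths, and with equality when $f(P)>0$.

Let $X$ be a vertex multicut of size $O(F^2)$. Scale $f$ to have value $F|X|$, so that each vertex carries at most $2|X|$. Assign each flow path to a vertex of $X$ on it.

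Fix $x\in X$, and make two copies $v^-,v^+$ of each vertex. An $s$-$t$ path assigned to $x$ defines a cycle: follow the path to $x$ in the minus copies, take an arc $x^-x^+$, continue in the plus copies, and take a return arc $t^+s^-$. These cycles carry a circulation. By flow integrality, their union carries an integral circulation in which the flow through each vertex has changed by less than one. Decompose it into cycles.

Every arc among the minus copies is the first arc of a shortest path to $x$. So these arcs form an acyclic graph in which all paths to $x^-$ are shortest. The symmetric statement holds for the plus copies. Each cycle of the decomposition therefore consists of a shortest $s$-$x$ path, a shortest $x$-$t$ path and one return arc $t^+s^-$. That return arc came from a shortest $s$-$t$ path through $x$. Hence the cycle also gives a shortest $s$-$t$ path, and $(s,t)$ is one of the pairs.

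Collect these paths over all $x$. Their number $M$ is within $|X|$ of $F|X|$, and each vertex lies on at most $2|X|+2|X|\le 8M/F$ of them. ∎

We call these paths *tracks*, and replace $G$ by their union. The number $F$ keeps its original value. Put
$$q=\frac{16}F,\qquad h=12r+1,\qquad L=\lceil\log_2(4M^4)\rceil,\qquad \eta=\frac1{12r^3L},$$
$$J=\Big\lceil \frac{2000h}{\eta}\Big\rceil,\qquad \varepsilon=\frac{\eta}{32J^3},\qquad \alpha=\frac{\varepsilon^2}{4h},\qquad \gamma=\frac{\varepsilon\alpha^2}{8h^2}.$$
Each vertex lies on at most a $q/2$ fraction of the tracks. In particular, $1/M\le q/2$. We have $1/\gamma=O(r^{79}L^{20})$ and $L=O(\log F)$. So for large $c$,
$$6rq<\gamma. \tag{1}$$
This implies $q^2\le 1/J$, $\;126Jq\le 1/(2r^3)$ and $12rhq/(\eta\alpha)<1/2$.

LEMMA 2.2. *Let $Y,Y'$ be tracks, possibly equal. Choose $a$ vertex-disjoint subpaths of $Y$ and $b$ vertex-disjoint subpaths of $Y'$. At most $3(a+b)$ pairs, one from each family, intersect.*

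*Proof.* We may assume $a,b\ge1$. List the vertices covered by both families in their order on $Y$. The *offset* of such a vertex $v$ is the weight of $Y$ up to $v$ minus the weight of $Y'$ up to $v$.

Suppose $u$ precedes $v$ in the list. If $u$ also precedes $v$ on $Y'$, their offsets are equal, since both tracks are shortest paths. Otherwise the offset of $v$ is larger. So the list splits into runs of equal offset. The track $Y'$ visits each run in the listed order, and visits different runs in the reverse order.

Number the $b$ subpaths along $Y'$, and follow this number down the list. It increases only within runs. The runs occupy disjoint stretches of $Y'$, so its total increase is at most $b-1$. Its total decrease is then at most $2(b-1)$. Thus the subpath of $Y'$ changes at most $3(b-1)$ times, while the subpath of $Y$ changes at most $a-1$ times. ∎

**The metric:** For a walk $W$, let $\mathrm{seg}(W)$ be the least number of subpaths of tracks whose concatenation is $W$. For a single vertex this is zero. Clearly
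$$\mathrm{seg}(W)+\mathrm{seg}(W')-1\le \mathrm{seg}(WW')\le \mathrm{seg}(W)+\mathrm{seg}(W').$$
Passing to a subwalk does not increase $\mathrm{seg}$. Neither does erasing a closed subwalk, since no subpath of a track contains one.

Fix a linear order on $V$. If paths $P,Q,R$ have a common vertex, let $z(P,Q,R)$ be the least one. For a distribution $\mu$ on demand paths, define
$$\ell_\mu(v)=\Pr[z(P,Q,R)=v],$$
where $P,Q,R$ are independent samples from $\mu$.

LEMMA 2.3. *There are a distribution $\mu$ on demand paths, vertex weights $y\ge M^4\ell_\mu$, and a number $\lambda\le 4M^4$ with the following properties, where $\mathrm{size}(W)=y(W)+\mathrm{seg}(W)$.*

*(a) Each vertex lies on a sample from $\mu$ with probability at most $q$.*

*(b) Every demand walk has size at least $\lambda$, and every path in the support of $\mu$ has size exactly $\lambda$.*

*Proof.* Let $\mathcal K$ be the polytope of distributions satisfying (a). It contains the uniform distribution on the tracks. The cost vector $c_\mu(P)=M^4\ell_\mu(P)+\mathrm{seg}(P)$ is continuous in $\mu$.

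We use the standard argument for variational inequalities [11]. The map sending $\mu$ to the point of $\mathcal K$ nearest to $\mu-c_\mu$ has a fixed point $\mu$, by Brouwer's theorem. This $\mu$ minimizes the linear function $\langle c_\mu,\cdot\rangle$ over $\mathcal K$.

By linear programming duality, there are vertex weights $x\ge0$ and a number $\lambda$ such that $c_\mu(P)+x(P)\ge\lambda$ for all demand paths, with equality on the support of $\mu$. Moreover, $\lambda-q\,x(V)=\langle c_\mu,\mu\rangle\ge0$. Averaging the constraints over the tracks gives
$$\lambda\le M^4+1+\tfrac q2\,x(V)\le M^4+1+\tfrac\lambda2 .$$
So $\lambda\le4M^4$. Take $y=M^4\ell_\mu+x$. The bound for walks follows by erasing closed subwalks. ∎

Fix these objects and write $\ell=\ell_\mu$. The *length* $\|W\|$ of a walk is its size minus the $y$-weight of its first vertex. Length does not increase on passing to a subwalk, and
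$$\|W\|+\|W'\|-1\le\|WW'\|\le\|W\|+\|W'\|. \tag{2}$$
Let $d(u,v)$ be the least length of a $u$-$v$ walk. It satisfies the triangle inequality. If $P$ is in the support of $\mu$, replacing $P[u,v]$ by another walk cannot reduce its size. Hence (2) gives
$$\|P[u,v]\|\le d(u,v)+2. \tag{3}$$

If $\ell(V)<r^{-3}$, then $r$ independent samples from $\mu$ have congestion two with probability at least $5/6$, and we are done. From now on we assume that $\ell(V)\ge r^{-3}$.

**Windows:** For $P$ in the support of $\mu$, let $m_P(v)=\Pr_{Q,R}[z(P,Q,R)=v]$. This is at most $q^2\le 1/J$. Partition the vertices of $P$ greedily into maximal subpaths $P_1,P_2,\dots$ with $m_P(P_i)\le 1/J$, called *windows*. Two consecutive windows have total mass more than $1/J$, so there are at most $2J$ windows.

A window is *tiny* if its size is less than $2$. The purpose of the fixed point is the following lemma.

LEMMA 2.4. *With probability at least $1-42Jq$, the vertex $z(P,Q,R)$ either does not exist or does not lie in tiny windows of both $P$ and $Q$.*

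*Proof.* Partition each track greedily into maximal subpaths of $\ell$-weight at most $2/M^4$, letting any heavier vertex stand alone. Call the parts *cells*. Two consecutive cells have total weight more than $2/M^4$.

A tiny window has $\mathrm{seg}\le1$, so it lies on a track. Fix one such track for it. Its $\ell$-weight is less than $2/M^4$, so it meets at most three cells of this track, each of weight at most $2/M^4$. We say that a path *occupies* the cells obtained in this way from its tiny windows.

Let $\pi(C)$ be the probability that a sample occupies the cell $C$. Then $\sum_C\pi(C)\le6J$. Call $C$ *popular* if $\pi(C)>1/M^2$. There are at most $6JM^2$ popular cells. By the definition of $\ell$, the vertex $z(P,Q,R)$ lies in one of them with probability at most $12J/M^2$.

If $z(P,Q,R)$ lies in no popular cell, but in tiny windows of both $P$ and $Q$, then $P$ and $Q$ occupy intersecting unpopular cells. Consider the bipartite intersection graph between the unpopular cells of two tracks $Y,Y'$. By Lemma 2.2 each of its subgraphs has a vertex of degree at most $6$, so it can be oriented with out-degrees at most $6$. The sum of $\pi(C)\pi(C')$ over its edges is therefore at most
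$$\frac6{M^2}\Big(\sum_{C\text{ of }Y}\pi(C)+\sum_{C'\text{ of }Y'}\pi(C')\Big).$$
Summing over ordered pairs of tracks gives at most $72J/M$. Since $P$ and $Q$ are independent, the total failure probability is at most $84J/M\le42Jq$. ∎

**Hubs:** A *hub* is a path with a marked vertex, its *centre*. A window *straddles* a hub if it meets the hub at or before the centre, and also at or after the centre. The window may visit these two places in either order. We also allow an empty hub, which nothing straddles.

Suppose windows $W$ and $W'$ straddle the same hub. We can then walk from the first vertex of $W$ to the last vertex of $W'$, using one subpath each of $W$, the hub and $W'$.

LEMMA 2.5. *There are a number $\Delta\ge4$, a distribution $\nu$ on hubs, and a subset $\mathcal Q$ of the support of $\mu$ with $\mu(\mathcal Q)\ge\eta/2$, such that the following hold. Each $Q\in\mathcal Q$ has windows $W_1(Q),\dots,W_h(Q)$ in this order, where $W_j(Q)$ runs from $a_j(Q)$ to $b_j(Q)$, and:*

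*(a) these windows and all hubs have size at most $\Delta$;*

*(b) $\|Q[a_j,a_{j+1}]\|\ge100\Delta$ for $j<h$;*

*(c) each vertex lies on a sample from $\nu$ with probability at most $q$;*

*(d) each $W_j(Q)$ straddles a sample from $\nu$ with probability at least $\varepsilon$.*

*Proof.* By Lemma 2.4, with probability at least $r^{-3}-126Jq\ge1/(2r^3)$, the vertex $z=z(P,Q,R)$ exists and at most one of the three windows containing it is tiny.

Rename the paths so that these windows are $P_i,Q_j,R_l$, with $P_i$ of least size. Let $u$ be the first vertex of $P_i$ that lies on $R_l$. After exchanging $Q$ and $R$ if necessary, $Q_j$ meets $P_i$ at or before $u$. It also meets $P_i$ at $z$, which is at or after $u$. So $Q_j$ straddles the hub $P_i$ with centre $u$. Furthermore, $2\le\mathrm{size}(Q_j)\le2^L$.

Call an ordered triple $(P,Q,R)$ *good* if $z$ exists and, without renaming, $Q_j$ straddles this hub, $\mathrm{size}(P_i)\le\Delta$, and $\Delta/2\le\mathrm{size}(Q_j)\le\Delta$. By symmetry, for some $\Delta\in\{4,8,\dots,2^L\}$ a triple is good with probability at least $1/(12r^3L)=\eta$.

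To sample from $\nu$, draw $P,R$ from $\mu$ and $i,l$ uniformly from $\{1,\dots,2J\}$, all independently. Output $P_i$, centred at its first vertex on $R_l$. Output the empty hub if this is undefined or if $\mathrm{size}(P_i)>\Delta$. Then (c) holds.

Let $g(Q,j)$ be the probability over $P,R$ that the triple is good and $z\in Q_j$. We have $g(Q,j)\le m_Q(Q_j)\le1/J$. The sum $\sum_jg(Q,j)$ is at most $1$ and has expectation at least $\eta$. Let $\mathcal Q$ consist of the paths for which it is at least $\eta/2$. Then $\mu(\mathcal Q)\ge\eta/2$.

Fix $Q\in\mathcal Q$. The windows with $g(Q,j)<\eta/(8J)$ contribute at most $\eta/4$ to the sum, so there are at least $\eta J/4\ge500h$ other windows. Each of these has size in $[\Delta/2,\Delta]$, and straddles a random hub with probability at least $\frac{\eta}{8J}\cdot\frac1{4J^2}=\varepsilon$.

Select $h$ of them, skipping $400$ between consecutive choices. A skipped window $W$ contains in its interior at least $\mathrm{seg}(W)-1$ breakpoints of any decomposition into subpaths of tracks. It thus contributes at least $\mathrm{size}(W)-1\ge\Delta/4$ to the length in (b). ∎

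**The corridor:** A *corridor* is a sequence of subgraphs $H_1,\dots,H_h$, called *stages*, with three properties.

* **(C1)** Non-consecutive stages are vertex-disjoint, except possibly $H_1$ and $H_h$.
* **(C2)** For $2\le j\le h-3$, every vertex of $H_j$ can reach every vertex of $H_{j+2}$ within $H_j\cup H_{j+1}\cup H_{j+2}$.
* **(C3)** Every set of at most $6r$ vertices is avoided by some demand walk that is a concatenation of walks in $H_1,\dots,H_h$, in this order.

This resembles the path-of-sets systems of Chekuri and Chuzhoy [4]. The first step of the next proof is a form of dependent random choice [8].

LEMMA 2.6. *$G$ contains a corridor.*

*Proof.* Let $\mu'$ be $\mu$ conditioned on $\mathcal Q$. Call a pair $(Q,Q')$ *$j$-weak* if $W_j(Q)$ and $W_j(Q')$ both straddle a sample from $\nu$ with probability less than $\gamma$.

Draw $Q^*$ from $\mu'$. Independently for each $j$, draw a hub $\sigma_j$ from $\nu$ conditioned on being straddled by $W_j(Q^*)$. Define
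$$U_j=\{Q\in\mathcal Q: W_j(Q)\text{ straddles }\sigma_j\},$$
$$\mathcal Q_j=U_j\cap U_{j+1}\quad(1\le j<h),\qquad \mathcal Q_0=\mathcal Q_h=U_1\cap U_h .$$

For $i\ne j$, an outcome $(\sigma_i,\sigma_j)$ has probability at most $\varepsilon^{-2}\nu(\sigma_i)\nu(\sigma_j)\,\mu'(U_i\cap U_j)$. Hence $\mu'(\mathcal Q_j)<\alpha$ with probability at most $\alpha/\varepsilon^2=1/(4h)$.

Let $\beta_j$ be the $\mu'\times\mu'$ measure of the $j$-weak pairs in $U_j\times U_j$. If $\sigma_j$ had law $\nu$, the expectation of $\beta_j$ would be at most $\gamma$. Its actual law is at most $\nu/\varepsilon$. So by Markov's inequality, $\beta_j>\alpha^2/(2h)$ with probability at most $1/(4h)$. We can therefore fix an outcome in which, for all $j$,
$$\mu'(\mathcal Q_j)\ge\alpha\qquad\text{and}\qquad\beta_j\le\alpha^2/(2h). \tag{4}$$
Note that $Q^*$ belongs to every $U_j$.

For each $Q,Q'\in U_j$ and each hub in the support of $\nu$ straddled by both $W_j(Q)$ and $W_j(Q')$, fix a walk from $a_j(Q)$ to $b_j(Q')$ as described before Lemma 2.5. Call it a *$j$-connector* from $Q$ to $Q'$. It has length at most $3\Delta$. The hub $\sigma_j$ supplies a connector for every $Q,Q'\in U_j$.

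A *$j$-leg* is a $j$-connector from some $Q\in\mathcal Q_{j-1}$ to some $Q'\in\mathcal Q_j$, followed by $Q'[b_j,a_{j+1}]$. There are two changes at the ends. A $1$-leg is preceded by the part of $Q$ from its source to $a_1(Q)$. An $h$-leg follows $Q'$ from $b_h(Q')$ to its sink. Let $H_j$ be the union of all $j$-legs.

*Property (C2).* A $j$-leg ends at $a_{j+1}(Q)$ for some $Q\in\mathcal Q_j$. A $(j+2)$-leg starts at $a_{j+2}(Q')$ for some $Q'\in\mathcal Q_{j+1}$. The $(j+1)$-leg from $Q$ to $Q'$ through $\sigma_{j+1}$ joins them.

*Property (C3).* Let $|X|\le6r$. For $0\le j<h$, independently draw $Q^j$ from $\mu'$ conditioned on $\mathcal Q_j$, and put $Q^h=Q^0$. By (4), some $Q^j$ meets $X$ with probability at most $12rhq/(\eta\alpha)<1/2$. Also by (4), each pair $(Q^{j-1},Q^j)$ is $j$-weak with probability at most $1/(2h)$.

Choose the paths so that none of these events occurs. Since $\gamma>6rq$, for each $j$ some hub avoids $X$ and is straddled by both $W_j(Q^{j-1})$ and $W_j(Q^j)$. The corresponding legs form a walk from the source of $Q^0$ to its sink that avoids $X$.

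*Property (C1).* Put $\tau_j=\|Q^*[a_1,a_j]\|$. By (2) and Lemma 2.5(b), $\tau_{j+1}-\tau_j\ge99\Delta$. For $i\le j$, $Q\in U_i$ and $Q'\in U_j$, we have
$$d(a_i(Q),b_j(Q'))\le\tau_j-\tau_i+7\Delta. \tag{5}$$
For $i=j$, use a connector. For $i<j$, take a connector to $Q^*$, follow $Q^*$ to $a_j(Q^*)$, and take a connector to $Q'$.

By (3) and (5), if $1\le j<h$ and $Q\in\mathcal Q_j$, then
$$\|Q[b_j,a_{j+1}]\|\le\|Q[a_j,b_{j+1}]\|\le\tau_{j+1}-\tau_j+8\Delta. \tag{6}$$
So for $j<h$ a $j$-leg has length at most $\tau_{j+1}-\tau_j+11\Delta$, not counting the extra initial part when $j=1$.

Now let $Q\in\mathcal Q_0$ run from $s$ to $t$, and put $e^-=\|Q[s,a_1]\|$ and $e^+=\|Q[b_h,t]\|$. We can reroute $Q^*[a_1,b_h]$ through $Q$ using two connectors. By (3), $\tau_h\le\|Q[a_1,b_h]\|+6\Delta+2$. Applying (2) and (3) to $Q$ then gives
$$d(s,t)\ge e^-+e^++\tau_h-8\Delta. \tag{7}$$
Consider also the inequalities
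$$d(s,v)\le e^-+\tau_{i+1}+26\Delta\qquad(v\in H_i,\ i<h), \tag{8}$$
$$d(v,t)\le e^++\tau_h-\tau_j+18\Delta\qquad(v\in H_j,\ j>1). \tag{9}$$

For $i>1$, (8) holds for every $Q\in\mathcal Q_0$. Indeed, $v$ lies on a leg starting at $a_i(Q')$ with $Q'\in\mathcal Q_{i-1}$. Go from $a_1(Q)$ to $b_{i-1}(Q')$ by (5), on to $a_i(Q')$ by (6), and then along the leg. For $i=1$, (8) holds for the path $Q$ with which a leg through $v$ begins.

For $j<h$, (9) holds for every $Q\in\mathcal Q_0$: follow a leg from $v$ to its end, and apply (5). For $j=h$, it holds for the path $Q$ with which a leg through $v$ ends.

Suppose $v\in H_i\cap H_j$, where $j\ge i+2$ and $(i,j)\ne(1,h)$. Then some $Q\in\mathcal Q_0$ satisfies both (8) and (9). Comparing their sum with (7) gives $\tau_j-\tau_{i+1}\le52\Delta$, a contradiction. ∎

**Routing:** It remains to find the paths in the corridor.

LEMMA 2.7. *If $G$ contains a corridor, it has $r$ demand paths with congestion two.*

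*Proof.* By (C1), a vertex of $H_1\cap H_h$ lies in no other stage. Let $\Gamma$ be the union of the stages, with each such vertex split into one copy for $H_1$ and one for $H_h$. In $\Gamma$ all non-consecutive stages are disjoint, so every path from $H_1$ to $H_h$ meets every stage. Properties (C2) and (C3) still hold. The $3r$ *blocks*
$$B_i=H_{4i-2}\cup H_{4i-1}\cup H_{4i}\qquad(1\le i\le3r)$$
are pairwise disjoint.

We first select $3r$ pairs, with distinct sources $S\subseteq V(H_1)$ and distinct sinks $T\subseteq V(H_h)$. We require $3r$ disjoint paths in $\Gamma$ from $S$ to $H_h$, and $3r$ disjoint paths from $H_1$ to $T$.

Suppose $j<3r$ pairs have been selected, with $j$ paths of each kind. The vertex sets that can be linked into $H_h$ by disjoint paths are the independent sets of a matroid [14]. The closure of $S$ has rank $j$. By Menger's theorem, some $j$ vertices meet all paths from this closure to $H_h$. Symmetrically, some $j$ vertices meet all paths from $H_1$ to the closure of $T$ in the corresponding matroid. By (C3), a demand walk from $H_1$ to $H_h$ avoids both sets. Its ends lie outside the respective closures, so its pair can be added.

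Any set of fewer than $3r$ vertices misses one of the paths from $S$, one of the paths to $T$, and one block. By (C2), these three contain an $S$-$T$ path. So Menger's theorem gives $3r$ disjoint $S$-$T$ paths, which we call *lanes*.

Number the selected pairs and the lanes so that $s_i$ starts lane $i$. Then $t_i$ ends lane $\rho(i)$, for some permutation $\rho$. Each set $\{i,\rho(i)\}$ meets at most two others, so we can choose $r$ indices whose sets are pairwise disjoint. For each chosen $i$, follow lane $i$ until it meets $H_{4i-2}$. Move within $B_i$ to a vertex of lane $\rho(i)$ in $H_{4i}$, and follow that lane to $t_i$.

Each lane and each block serves at most one chosen pair. An unsplit vertex lies on at most one lane and in at most one block. A split vertex lies in no block, and each of its copies lies on at most one lane. So no vertex of $G$ lies on more than two of the $r$ walks. Shorten them to paths. ∎

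**Proof of Theorem 1.1:** Suppose $F\ge c\,r^{81}$. If $\ell(V)<r^{-3}$, sampling gives the paths. Otherwise Lemmas 2.6 and 2.7 give them. If $F<c\,r^{81}$, Gupta's theorem gives a vertex multicut of size $O(r^{162})$. ∎

**Proof of Theorem 1.2:** We may assume that a demand path exists, so $F_{1/2}\ge1$. Replace each arc of capacity $u$ by $u$ parallel copies, and pass to the line digraph. For each $i$, pair every copy leaving $s_i$ with every copy entering $t_i$.

Any $r$ demand paths with congestion two in this instance give a half-integral multiflow of value $r/2$ in the network. So Theorem 1.1 with $r=2F_{1/2}+1$ gives a vertex multicut $X$ of size $O(F_{1/2}^{162})$. The arcs with all their copies in $X$ meet every demand path, and have total capacity at most $|X|$. ∎

## 3 A routing algorithm

The tracks and the fixed point serve only to deal with tiny windows while keeping $L$ independent of $n$. If we allow $L=O(\log n)$, a single linear program replaces both.

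**Algorithm:** Put $q=16/F$. Find a distribution $\mu$ on demand paths that minimizes the expectation of $2|P|$, subject to each vertex having probability at most $q$. Let $x$ be the optimal dual weights of the vertex constraints. Set $y=2+x$, $\mathrm{seg}\equiv0$ and $L=\lceil\log_2(4n)\rceil$, and define the other parameters as before. If $\ell_\mu(V)<r^{-3}$, sample $r$ paths from $\mu$. Otherwise form the windows and carry out Lemmas 2.5–2.7.

**Proof of Theorem 1.3:** The hypothesis gives (1) for large $c'$. A normalized maximum multiflow uses each vertex with probability at most $1/F\le q/2$. Averaging the dual constraints over it gives $\lambda\le2n+\lambda/2$. So properties (a) and (b) of Lemma 2.3 hold with $\lambda\le4n\le2^L$, and (2) and (3) remain valid. No window is tiny, so Lemma 2.4 is trivial. The proofs of Lemmas 2.5–2.7 now apply unchanged.

The linear program is a minimum-cost multicommodity flow problem. We can find in polynomial time both $x$ and an optimal $\mu$ with polynomial support. Since $J\le F\le n$, the distribution $\nu$ also has polynomial support. The windows, $\Delta$, $\mathcal Q$ and the weak pairs can therefore be computed by enumeration.

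The random choice in Lemma 2.6 satisfies (4) with probability at least $1/2$, and we can test whether it does. There are polynomially many legs. In Lemma 2.7, each new pair is found by trying all pairs with two maximum flow computations each. One more such computation gives the lanes. ∎
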